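# The Price of Privacy in Truth Discovery: Near-Optimal Error for Every Crowd with Unimodal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A data collector holds conflicting numerical claims from $M$ users about $N$ objects and wants to release the truths while protecting each user's whole record. We study the smallest achievable error when the truths are bounded, the claims are independent, and each user has an individual unimodal noise distribution. For constant $\epsilon$ and $\delta\le 1/N$, one explicit formula gives the optimal error under $(\epsilon,\delta)$-differential privacy for every such crowd. It holds up to polylogarithmic factors in the error and in the crowd size, and an exponentially small additive term. No smoothness or moment condition is needed. The same error is attainable without knowing the noise distributions, provided they are symmetric and $N$ exceeds $M^{3/2}$ by a polylogarithmic factor. As one consequence, uniform noise needs only $\tilde\Theta(N^{1/3})$ users, while Gaussian noise needs $\tilde\Theta(N^{1/2})$. The results are statistical: our mechanisms are not computationally efficient.

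## 1 Introduction

Crowdsourcing lets a collector measure many objects, such as stock prices or hallway lengths, by asking many users. Because users differ in reliability, truth discovery methods learn whom to trust and combine the claims accordingly [Li *et al.*, 2014]. The result then depends heavily on the trusted users, and publishing it may expose them.

Huai *et al.* [2019] asked how to release such data with both good utility and differential privacy (DP). Their method, PrisCrowd, learns user weights, builds a weighted kernel density for each object, and releases samples that pass a privacy test. Their privacy theorem concerns one object and takes the weights as given. Their utility theorem compares the released density with the learned one. Two basic questions remain. How accurately can a given crowd's truths be released when each user reports on many objects? And does privacy prevent the collector from learning and exploiting the users' reliabilities? The many-object regime is common: one of their datasets has 55 users and 5,521 objects.

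Existing theory does not settle these questions. The standard high-dimensional lower bounds rely on exponential families or differentiable likelihoods, and on identically distributed users. Crowds mix users with smooth errors, bounded errors, nearly exact answers, outliers and missing claims.

In this paper, we answer both questions for bounded truths and independent unimodal noise. Let $\Delta_n$ be the smallest shift of a truth for which $n$ users each have squared Hellinger distance about $1/n$ between their shifted and unshifted claims. For constant $\epsilon$ and $\delta\le1/N$, the optimal error is

$$\min_{n}\ \Delta_n\sqrt{1+N/n},$$

capped at the range of the truths. This holds up to polylogarithmic factors in the error and the crowd size, and an exponentially small additive term. We prove three results.

- No private mechanism does better on any crowd, even if it knows all the noise distributions (Theorem 1).
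- The bound is attained when the distributions are known (Theorem 2).
- A single mechanism attains it on all crowds with unknown symmetric distributions when $N\ge\tilde\Omega(M^{3/2})$. For symmetric log-concave distributions, $N\ge\tilde\Omega(M)$ suffices (Theorem 3).

## 2 Problem Setting

A trusted collector receives the claims and makes one public release.

**Problem formulation.** The truths form a vector $\theta\in[0,1]^N$. User $s\in[M]$ has a noise density $p_s$ on $\mathbb R$ of total mass at most 1. The claim $x_{i,s}$ on object $i$ has density $p_s(\cdot-\theta_i)$, and with the remaining probability it is missing, written $\bot$. All claims are independent. We call $p=(p_s)_s$ the *crowd*. We write $X$ for all claims, $X_i$ for those on object $i$, and $X_S$ for those of the users in a set $S$. The risk of a mechanism $\mathcal A$ is

$$\mathcal R(\mathcal A,p)=\sup_{\theta\in[0,1]^N}\mathbb E\,\frac{\|\mathcal A(X)-\theta\|_2}{\sqrt N}.$$

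Let $\mathcal R^*(p)$ be its infimum over all $(\epsilon,\delta)$-DP mechanisms, including those designed for $p$.

**Synthetic claims.** Given a private estimate $\hat\theta$, the collector can sample any number of claims from a public kernel centered at $\hat\theta_i$, at no further privacy cost. Conversely, a private synthetic dataset followed by any estimator of the truths is a private mechanism. So $\mathcal R^*(p)$ is also the limit on how well synthetic data can convey the truths.

## 3 Preliminary

**Definition 1** (User-level DP [Dwork *et al.*, 2006]). Two datasets are neighbors if they differ, arbitrarily, in the claims of one user. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$.

Privacy must hold on every dataset. The following assumption concerns accuracy only.

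**Assumption 1.** Each $p_s$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

The densities may be unbounded, discontinuous or heavy-tailed. The class is closed under mixtures, so a user's reliability may vary randomly between objects.

**Definition 2** (Rate of a crowd). For $L>0$, let

$$h_s^2(\Delta)=\tfrac12\int\Big(\sqrt{p_s(x)}-\sqrt{p_s(x-\Delta)}\Big)^2dx,$$

$$\Delta_n(L)=\inf\{\Delta>0:\ h_s^2(\Delta)\ge L/n\text{ for at least }n\text{ users}\},$$

$$r_p(L)=\min\Big\{1,\ \min_{1\le n\le M}\Delta_n(L)\sqrt{1+N/n}\Big\},$$

where $\inf\emptyset=\infty$. The rate $r_p(L)$ is nondecreasing in $L$.

Assumption 1 has three consequences.

- **(U1)** If $0\le u\le d$, then $p_s(x-u)\ge\min\{p_s(x),p_s(x-d)\}$.
- **(U2)** If $d>0$ and $p_s(x+d)<p_s(x)$, then $p_s(x+u)\le p_s(x+d)$ for all $u\ge d$.
- **(U3)** $h_s^2$ is continuous and nondecreasing on $[0,\infty)$. In particular, a finite $\Delta_n(L)$ is attained.

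The first two are immediate. For (U3), translation is continuous in $L^2$, and $\int\sqrt{p_s(x)p_s(x-\Delta)}\,dx=\iint|I_a\cap(I_b+\Delta)|\,da\,db$, where $I_a=\{\sqrt{p_s}>a\}$. These intervals are nested, so each overlap is nonincreasing in $\Delta$.

Besides the Hoeffding and Efron–Stein inequalities, we use three standard tools.

- **(T1)** Symmetrization and the finite-class bound [Boucheron *et al.*, 2013]. Suppose the $x_s$ are independent and, for every realization, the vector $(f_{b,s}(x_s))_s$ takes at most $k$ values as $b$ varies. Then
$$\mathbb E\sup_b\Big|\sum_s(f_{b,s}-\mathbb Ef_{b,s})\Big|\le2\sqrt{2\ln(2k)\,\mathbb E\sup_b\textstyle\sum_sf_{b,s}^2}.$$
- **(T2)** The inequality of Vapnik and Chervonenkis [1971]. Suppose a class of events has at most $k$ patterns on any $2m$ points. On $m$ i.i.d. points, all empirical frequencies are within $\eta$ of their probabilities, except with probability $4ke^{-m\eta^2/8}$.
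- **(T3)** Gaussian composition [Bun and Steinke, 2016]. Consider two adaptive sequences of $k$ spherical Gaussian draws with the same variances. Suppose that, given the same past, their means are within $1/a$ standard deviations in Euclidean norm. Then their laws satisfy the DP inequality with parameters $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$, where $\rho=k/(2a^2)$.

**Notation.** Throughout, $0<\epsilon\le1$, $0<\delta<1$, and $\ell$ is any integer with $\ell\ge\log_2(8NM/(\epsilon\delta))$. The letters $c,C$ denote positive absolute constants whose values may change. We fix

$$A=12\ell^{3/2}/\epsilon,\qquad\Lambda=400A^2,\qquad t_0=\lceil100\ell^2/\epsilon\rceil,$$

and let $B$ be the least odd integer with $B\ge20\Lambda\ell$.

## 4 Methodology

### 4.1 Overview

The mechanism has two phases. The first builds a non-private estimator that stays accurate when users are deleted. For any $j\le t$, deleting any $j$ users spoils at most $j/\Lambda$ objects and leaves the rest within $\Delta$ of the truth.

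The second phase turns any such estimator into a private release with error about $\Delta\sqrt{1+N/t}$. It minimizes a strongly convex function that one user can change by only about $N\Delta^2/t$. The minimizer therefore moves by only about $\Delta\sqrt{N/t}$. The spoiled objects are controlled by projecting onto a sequence of shrinking cubes.

### 4.2 Kernel-based Data Representation

We describe a user's reliability by an individual kernel in place of a scalar weight.

**Committees.** A *kernel* is a function that is constant on each of at most $D$ disjoint bounded intervals $[a,a')$ with rational endpoints, and zero elsewhere. Its nonzero values lie in $\{1,2^{-1},\dots,2^{-2\ell}\}$. We take $D=\lceil C\ell\sqrt M\rceil$ in general and $D=\lceil C\ell\rceil$ for log-concave crowds.

A *committee* consists of a nonempty set $G$ of users, a kernel $\psi_s$ for each member, and a threshold $\tau\in[M]$. On the claims $x$ for one object it computes

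$$\Psi(b)=\sum_{s\in G}\psi_s(x_s-b),\qquad U(x)=\sup\{b:\Psi(b)\ge\tau\}.\tag{1}$$

Missing claims contribute zero, and $U=\bot$ if the set is empty. When $p$ is known, our estimator is the median of $U$ over $B$ disjoint committees. In medians, $\bot$ is counted as 0.

**Learning the committees.** When $p$ is unknown and symmetric, a committee reports $f(x)=(U(x)-U(-x))/2$, or $\bot$ if either term is $\bot$. Two committees *agree* on an object at scale $\Delta$ if they report numbers that differ by at most $\Delta$.

A *panel* consists of $2B$ disjoint committees arranged in $B$ ordered pairs. It is *certified* on a set of objects if each pair agrees on at least 97% of them. Split the objects into halves $O_1,O_2$, and fix an enumeration of the countably many panels.

For a set $S$ of users, define $F^\Delta(X_S)$ as follows. For each half, take the first panel inside $S$ that is certified on that half. Estimate each object of the *other* half by the median report of the first committees of the $B$ pairs. If either panel does not exist, set $F^\Delta(X_S)=\bot$.

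### 4.3 Privacy Test-based Release

Let $F$ be any rule that maps a set $S$ and its claims $X_S$ to $\mathbb R^N\cup\{\bot\}$. Fix $\Delta>0$ and an integer $t$ with $t_0\le t<M$.

A vector $v$ *fits* $S$ if $F(X_S)\ne\bot$ and $|F_i(X_S)-v_i|\le\Delta$ for all but at most $(M-|S|)/\Lambda$ objects. A set $S$ *supports* $v$ if $v$ fits every $S'\subseteq S$ with $|S'|\ge M-t$. Define

$$\operatorname{cost}_X(v)=\min\{M-|S|:S\text{ supports }v\},\qquad\operatorname{cost}_X^*=\min_v\operatorname{cost}_X(v).$$

> **Algorithm 1** Private release from $(F,\Delta,t)$
>
> 1. *Privacy test.* If $\operatorname{cost}^*_X+\mathrm{Lap}(2/\epsilon)>t/12$, return $(\frac12,\dots,\frac12)$.
> 2. Set $m_0=(\frac12,\dots,\frac12)$ and $R_0=1$.
> 3. For $k=0,\dots,\ell-1$:
>    - Let $\Pi_k$ be the projection onto the cube $m_k+[-R_k,R_k]^N$, and let $\kappa_k=48N\Delta^2/t+96R_k^2/\Lambda$.
>    - Let $y_k$ minimize
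>    $$\Phi_X(y)=\sup\big\{\|y-\Pi_kv\|_2^2-\kappa_k\operatorname{cost}_X(v):\ \operatorname{cost}_X(v)\le t/3\big\}.$$
>    If no such $v$ exists, let $y_k=m_k$.
>    - Draw $m_{k+1}\sim\mathcal N\big(y_k,(4\ell/\epsilon)^2\kappa_kI\big)$ and set $R_{k+1}=A\sqrt{\kappa_k}$.
> 4. Return the projection of $m_\ell$ onto $[0,1]^N$.

For an unknown crowd, $\Delta$ and $t$ are also chosen privately.

> **Algorithm 2** Private release with unknown reliabilities
>
> 1. For each $\Delta\in\{1,2^{-1},\dots,2^{-4\ell}\}$, compute
> $$g_\Delta=\min\{M-|S|:F^\Delta(X_S)=\bot\},\qquad t_\Delta=\big\lfloor g_\Delta+\mathrm{Lap}((4\ell+1)/\epsilon)-t_0\big\rfloor.$$
> 2. Among the scales with $t_0\le t_\Delta<M$, choose one that minimizes $\Delta\sqrt{1+N/t_\Delta}$. If there is none, return $(\frac12,\dots,\frac12)$.
> 3. Run Algorithm 1 with $(F^\Delta,\Delta,t_\Delta)$.

### 4.4 Theoretical Analysis

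The theorems are proved in Appendices A–C.

**Lower bound.** The first result applies to each crowd individually.

**Theorem 1.** *Under Assumption 1, if $\delta\le1/N$, then*
$$\mathcal R^*(p)\ge\tfrac18\,r_p(c\,\ell^{-8}).$$

**Upper bounds.** The same rate is attainable.

**Theorem 2.** *For every crowd $p$ satisfying Assumption 1, there is an $(\epsilon,\delta)$-DP mechanism $\mathcal A$, depending on $p$, with*
$$\mathcal R(\mathcal A,p)\le\frac{C\ell^{3/2}}{\epsilon}\,r_p\!\Big(\frac{C\ell^5}{\epsilon^2}\Big)+C2^{-\ell}.\tag{2}$$

**Theorem 3.** *Algorithm 2, run with $\epsilon/2$ and $\ell+1$ in place of $\epsilon$ and $\ell$, is $(\epsilon,\delta)$-DP and does not use $p$. If $N\ge C\ell^2M^{3/2}$, it satisfies (2) for every crowd of symmetric densities satisfying Assumption 1. For symmetric log-concave densities, with the smaller choice of $D$, the condition $N\ge C\ell^2M$ suffices.*

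The two bounds evaluate $r_p$ at different levels. This difference amounts to a change in crowd size. Let $p^{(k)}$ contain $k$ independent users for each user of $p$, with the same density.

**Corollary 1.** *Under Assumption 1, if $\delta\le1/N$ and $k=\lceil C\ell^{13}/\epsilon^2\rceil$, then the mechanism of Theorem 2 for $p^{(k)}$ has risk at most $C\ell^{3/2}\epsilon^{-1}\mathcal R^*(p)+C2^{-\ell}$. The same holds for Algorithm 2 when $p^{(k)}$ meets the conditions of Theorem 3.*

*Proof.* The value $\Delta_{kn}(kL)$ for $p^{(k)}$ equals $\Delta_n(L)$ for $p$. Hence $r_{p^{(k)}}(kL)\le r_p(L)$. Take $L=c\ell^{-8}$. Apply Theorem 1 to $p$, and apply (2) to $p^{(k)}$ with $\ell+\lceil\log_2k\rceil=O(\ell)$ in place of $\ell$. ∎

**Remark 1.** The bounds match up to polylogarithmic factors when $1/\epsilon$ is polylogarithmic. We do not determine the sharp dependence on smaller $\epsilon$. The other restrictions have non-private counterparts. For one object and identical users, Compton and Valiant [2025] show that the Hellinger rate can be unattainable without unimodality. They also show that it can be unattainable for an unknown symmetric unimodal density. By Theorem 3, sufficiently many objects remove the latter obstacle, even under privacy and with a different density for each user.

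## 5 Case Studies

We evaluate the rate on two families. Here $\epsilon$ is constant, $\delta\le1/N$, and tildes hide powers of $\ell$.

**Identical users.** Suppose all users share a fixed unimodal density with $h^2(\Delta)\asymp\Delta^\gamma$ on $(0,1]$. Both factors in Definition 2 then decrease with $n$. Taking also $\ell\ge\gamma^{-1}\log_2M$, Theorems 1 and 2 give

$$\mathcal R^*(p)=\tilde\Theta\Big(\min\big\{1,\ M^{-1/\gamma}\sqrt{1+N/M}\big\}\Big).$$

| Noise | $\gamma$ | Error for $N\ge M$ (capped at 1) | Users needed for error $1/10$ |
|---|---|---|---|
| Gaussian, Laplace, Cauchy | 2 | $\sqrt N/M$ | $N^{1/2}$ |
| Uniform, exponential | 1 | $\sqrt N/M^{3/2}$ | $N^{1/3}$ |
| Density $\propto\lvert x\rvert^{\gamma-1}$ on $[-1,1]$ | $(0,1)$ | $\sqrt N/M^{1/2+1/\gamma}$ | $N^{\gamma/(\gamma+2)}$ |

Table 1: Optimal rates, up to logarithmic factors.

The Gaussian entry recovers the known rate. For uniform noise, sample-and-aggregate with $k$ blocks has per-object error $k/M$ in each block. The standard analysis of private averaging then gives $\sqrt N/M$. For $N\ge M$, the optimal rate is smaller by a factor $\sqrt M$, before capping at 1.

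**Gaussian users of different reliability.** Let the standard deviations be $\sigma_1\le\dots\le\sigma_M$, and let $N\ge M$. For $n>L$ we have $\Delta_n(L)=\sigma_n\sqrt{-8\ln(1-L/n)}$. Also, $\max_nn/\sigma_n\le\sum_s\sigma_s^{-1}$ and $\sum_{s\ge n_0}\sigma_s^{-1}\le(1+\ln M)\max_{n\ge n_0}n/\sigma_n$. Therefore, for some $n_0=O(\ell^5)$,

$$\tilde\Omega\Big(\min\Big\{1,\frac{\sqrt N}{\sum_s\sigma_s^{-1}}\Big\}\Big)\le\mathcal R^*(p)\le\tilde O\Big(\frac{\sqrt N}{\sum_{s\ge n_0}\sigma_s^{-1}}\Big)+C2^{-\ell}.$$

Without privacy a user contributes in proportion to $\sigma_s^{-2}$. With privacy the relevant quantity is $\sigma_s^{-1}$. When $N\ge C\ell^2M$, the upper bound needs no knowledge of the $\sigma_s$.

## 6 Related Work

The related work falls into three groups: rates for individual distributions, privacy lower bounds, and general mechanisms.

The Hellinger modulus of continuity is due to Donoho and Liu [1991]. The closest non-private work is that of Compton and Valiant [2025], who attain it for a known unimodal density, and adaptively for symmetric log-concave mixtures. They consider one object and identically distributed samples. Like our kernels, their tests use piecewise-constant approximations of likelihood ratios. The closest private work on unequal users is that of Cummings *et al.* [2022], who find optimal weights for estimating one Bernoulli population mean. To our knowledge, no earlier result gives the high-dimensional private rate for every unimodal density, even with identical users.

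High-dimensional privacy lower bounds began with fingerprinting [Bun *et al.*, 2014; Dwork *et al.*, 2015]. They were extended to exponential families [Kamath *et al.*, 2022], differentiable likelihoods [Cai *et al.*, 2023] and weak accuracy [Peter *et al.*, 2024]. Our Lemma 1 is their correlation argument, with the mechanism's own conditional mean as the score. The new step replaces the score identity with a sweep in which each group of users moves at its own scale.

General mechanisms include sample-and-aggregate [Nissim *et al.*, 2007] and reductions from robustness [Asi *et al.*, 2023; Hopkins *et al.*, 2023]. Algorithm 1 borrows several ideas. Its test is propose-test-release [Dwork and Lei, 2009], whereas PrisCrowd adapts the test of Bindschaedler *et al.* [2017]. Supporting sets adapt the stable subsets of Kohli and Laskowski [2023] and Linder *et al.* [2025]. Kothari *et al.* [2022] use strong convexity to stabilize robust estimators. The shrinking regions follow Biswas *et al.* [2020].

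## 7 Conclusions

For bounded truths, independent unimodal noise, constant $\epsilon$ and $\delta\le1/N$, the users' Hellinger distances determine the optimal private error, up to polylogarithmic factors in error and crowd size. With symmetric noise and enough objects, the reliabilities can be learned within the same bound. Efficient mechanisms, the sharp dependence on $\epsilon$, and the necessity of the exponent $3/2$ in Theorem 3 remain open.

## A Proof of Theorem 1

Lemma 1 shows that each user has little influence on a typical object. Lemma 2 shows that a group with little information can keep one fixed distribution while the truth moves across an interval. We then combine them across scales.

Write $P_v$ for the law of the claims on an object with truth $v$, $\mathbb E_v$ for its expectation, and $P_v^G$ for its marginal on the users in $G$.

**Lemma 1.** *Let the $\theta_i$ be i.i.d. from a finitely supported prior. Let $Y\in[0,1]^N$ be an $(\epsilon,\delta)$-DP output with $\delta\le1/N$. Put $g_i(X_i)=\mathbb E[Y_i\mid X_i]$ and*
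$$\sigma_{i,G}(v)^2=\mathbb E_v\operatorname{Var}_v\big(g_i(X_i)\mid x_{i,s},\ s\notin G\big).$$
*Then $\sum_i\mathbb E\,\sigma_{i,G}(\theta_i)^2\le8|G|$.*

*Proof.* By the Efron–Stein inequality, it suffices to treat $G=\{s\}$. Let
$$\phi_i=g_i(X_i)-\mathbb E[g_i(X_i)\mid\theta_i,(x_{i,s'})_{s'\ne s}],\qquad V=\sum_i\mathbb E\phi_i^2.$$
We must show $V\le8$. Since $\mathbb E[Y_i\mid X_i,\theta_i]=g_i(X_i)$, the variable $T=\sum_iY_i\phi_i$ has mean $V$.

Form $X'$ by redrawing the claims of user $s$ given $\theta$. Let $Y'$ be the output on $X'$, and let $T'=\sum_iY_i'\phi_i$. Given $\theta$, $Y'$ and the other users' claims, the $\phi_i$ are independent and centered. Thus $\mathbb ET'=0$ and $\mathbb ET'^2\le V$, so $\mathbb ET'_+=\mathbb ET'_-\le\sqrt V/2$.

Both $|T|$ and $|T'|$ are at most $N$. Applying DP conditionally on $(\theta,X,X')$ gives
$$\mathbb ET_+\le e^\epsilon\mathbb ET'_++\delta N,\qquad\mathbb ET_-\ge e^{-\epsilon}\mathbb ET'_--\delta N.$$
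Hence $V\le\sinh(1)\sqrt V+2$, which implies $V\le8$. ∎

**Lemma 2.** *Let $0<\alpha\le1/2$, and let $K$ be a set of $k$ points in a closed interval of length $d$. If*
$$\sum_{s\in G}h_s^2(d)\le\frac{\alpha^3}{512\ln^2(8k/\alpha)},$$
*then some probability law $Q$ satisfies $(1-\alpha)Q\le P_u^G$ for every $u\in K$.*

*Proof.* Take the interval to be $[0,d]$ and work under $P_0^G$. Put $\lambda=(4/\alpha)\ln(8k/\alpha)\ge2$ and $H=\sum_{s\in G}h_s^2(d)$. The hypothesis says $\lambda^2H\le\alpha/32$.

Let $W_{s,u}=p_s(x_s-u)/p_s(x_s)$, with value 1 for a missing claim, and let $z_{s,u}=\sqrt{W_{s,u}}-1$. Then $\mathbb Ez_{s,u}=-h_s^2(u)$ and $\mathbb Ez_{s,u}^2\le2h_s^2(u)$. Let $E_s=\{z_{s,d}\ge-1/\lambda\}$. By Markov's inequality, all the $E_s$ hold except with probability $2\lambda^2H\le\alpha/16$.

On $E_s$, (U1) gives $z_{s,u}\ge-1/\lambda$ for every $u\in[0,d]$. For $z\ge-1/\lambda$, the second derivative of $(1+z)^{-\lambda}$ is at most $24\lambda^2$. Therefore
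$$(1+z)^{-\lambda}\le1-\lambda z+12\lambda^2z^2.$$
The right side is positive for all real $z$. Taking expectations and using (U3),
$$\mathbb E\big[W_{s,u}^{-\lambda/2};E_s\big]\le\exp\big(25\lambda^2h_s^2(d)\big).$$
By independence and Markov's inequality, for each $u\in K$,
$$\Pr\Big[\text{all }E_s\text{ hold and }\prod_sW_{s,u}<e^{-\alpha/2}\Big]\le e^{-\lambda\alpha/4+25\lambda^2H}\le\frac\alpha{4k}.$$
So $\min_{u\in K}\prod_sW_{s,u}\ge1-\alpha/2$ with probability at least $1-\alpha/2$. The measure having this minimum as its density with respect to $P_0^G$ has mass at least $1-\alpha$, and it lies below every $P_u^G$. Normalize it to obtain $Q$. ∎

**Proof of Theorem 1.** Let $\eta=c\ell^{-8}$ and fix $0<w<r_p(\eta)/2$.

*Grouping the users.* Let $J\ge0$ be the least integer with $4^J\ge N$. For $0\le j<\ell$, put $d_j=2^{\min\{j-J,0\}}w$. Then
$$d_j\sqrt{1+N/4^j}\le\sqrt2\,w<r_p(\eta).$$
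Hence fewer than $4^j$ users have $h_s^2(d_j)\ge\eta4^{-j}$. This is trivially true when $4^j>M$.

Assign user $s$ to $G_j$ for the largest $j<\ell$ with $h_s^2(d_j)<\eta4^{-j}$. The index $j=0$ qualifies for every user. For $j<\ell-1$, the members of $G_j$ fail the condition at $j+1$, and the last group has at most $M\le4^\ell$ members. Thus
$$|G_j|\le4^{j+1},\qquad\sum_{s\in G_j}h_s^2(d_j)\le4\eta.\tag{3}$$

*The prior.* Draw the truths independently and uniformly from the grid $\Gamma=\{0,d_0,\dots,2w-d_0\}\subset[0,1]$. Let $\Gamma_0$ be its lower half. Given a private output $\hat\theta$, let $Y_i$ be $\hat\theta_i/(2w)$ clipped to $[0,1]$. Define $g_i$ and $\sigma_{i,G}$ as in Lemma 1.

*The sweep.* Fix $i$ and $u\in\Gamma_0$, and set $\alpha=(200\ell)^{-2}$. For each $j$, cut $[u,u+w]$ into consecutive closed intervals of length $d_j$. Each contains at most $2^\ell$ grid points. If $c$ is small enough, (3) lets us apply Lemma 2 to $G_j$ and these points. This attaches a law for $G_j$ to each interval.

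Start with the product, over $j$, of the laws attached to the first intervals. Move $v$ along the grid from $u$ to $u+w$. Whenever $v$ is the common endpoint of two intervals of level $j$, replace the factor for $G_j$ by the law of the next interval. Make these replacements one at a time.

At position $v$, each factor in use comes from an interval containing $v$. Its density with respect to the corresponding marginal of $P_v$ is therefore at most $1/(1-\alpha)$. In particular, the initial and final products are within total variation $\ell\alpha$ of $P_u$ and $P_{u+w}$, respectively.

A replacement at level $j$ changes the expectation of $g_i$ by $\mathbb E_v[\rho\,\xi\,g_i]$. Here $\rho\le(1-\alpha)^{-\ell}$ is the density of the unchanged factors, and $\xi$ is the difference of the two densities for $G_j$. Each of these two densities has mean 1 and variance at most $\alpha/(1-\alpha)$. So $\mathbb E_v\xi=0$ and $\mathbb E_v\xi^2\le4\alpha/(1-\alpha)$.

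The function $\xi$ depends only on $G_j$, while $\rho$ depends only on the other users. We may therefore subtract from $g_i$ its conditional mean given those users. By Cauchy–Schwarz, the change is at most $3\sqrt\alpha\,\sigma_{i,G_j}(v)$. Summing over replacements,
$$\mathbb E_{u+w}g_i-\mathbb E_ug_i\le2\ell\alpha+3\sqrt\alpha\sum_{j<J}\ \sum_{k=1}^{2^{J-j}-1}\sigma_{i,G_j}(u+kd_j).\tag{4}$$

*Averaging.* Take $i$ and $u\in\Gamma_0$ uniformly at random. Each $u+kd_j$ is uniform on half of $\Gamma$. By Lemma 1, (3) and $N>4^{J-1}$, the mean of $\sigma_{i,G_j}(u+kd_j)^2$ is at most $16|G_j|/N\le256\cdot4^{j-J}$. The mean of the right side of (4) is therefore at most
$$2\ell\alpha+48\ell\sqrt\alpha\le1/4.$$

The rescaled truths $u/(2w)$ and $(u+w)/(2w)$ differ by $1/2$. So the mean absolute errors of $Y_i$ at these two truths sum to at least $1/4$ on average. It follows that $\frac1N\sum_i\mathbb E|\hat\theta_i-\theta_i|\ge w/4$ under the prior. Since $\|\cdot\|_2/\sqrt N\ge\|\cdot\|_1/N$, we get $\mathcal R^*(p)\ge w/4$. Let $w$ increase to $r_p(\eta)/2$. ∎

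## B Proof of Theorem 2

Lemmas 3–5 analyze Algorithm 1 for an arbitrary rule $F$. Lemmas 6–8 construct the rule.

**Lemma 3.** *For neighbors $X,X'$, we have $|\operatorname{cost}_X(v)-\operatorname{cost}_{X'}(v)|\le1$. Moreover, if $j=\operatorname{cost}_X(v)+\operatorname{cost}_X(v')\le t$ and $\Pi$ projects onto a cube of half-side $R$, then*
$$\|\Pi v-\Pi v'\|_2^2\le4N\Delta^2+8R^2j/\Lambda.$$

*Proof.* If $S$ supports $v$ in one dataset, then $S$ without the changed user supports $v$ in both. This proves the first claim.

For the second, intersect largest supporting sets of $v$ and $v'$. The intersection has size at least $M-j\ge M-t$, so both vectors fit it. Hence they differ by at most $2\Delta$ outside at most $2j/\Lambda$ coordinates. After projection, each exceptional coordinate contributes at most $4R^2$. ∎

**Lemma 4.** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

*Proof.* Fix neighbors $X,X'$. Suppose first that one of $\operatorname{cost}^*_X,\operatorname{cost}^*_{X'}$ exceeds $t/6$. Then both exceed $t/6-1$. On either input the test passes with probability at most $e^{-\epsilon(t/12-1)/2}\le\delta$. The output laws are then within total variation $\delta$.

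Now suppose both are at most $t/6$. Fix a round and its cube, and drop the index $k$. Let $K$ be the closed convex hull of $\{\Pi v:\operatorname{cost}_X(v)\le t/2\}$. By Lemma 3, $K$ contains every point $\Pi v$ appearing in $\Phi_X$ or $\Phi_{X'}$, and
$$\operatorname{diam}(K)^2\le4N\Delta^2+8R^2t/\Lambda=\kappa t/12.$$
Each $\Phi$ equals $\|y\|_2^2$ plus a finite convex function, so it has a unique minimizer. Projection onto $K$ does not increase $\Phi$, so both minimizers lie in $K$.

On $K$, each $\Phi$ is at least $-\kappa t/6$. A vector whose cost exceeds $t/3-1$ contributes at most $\kappa t/12-\kappa(t/3-1)<-\kappa t/6$. Each supremum can therefore be restricted to costs at most $t/3-1$. Such vectors also appear in the other supremum, with cost changed by at most 1. Thus $|\Phi_X-\Phi_{X'}|\le\kappa$ on $K$.

Let $y,y'$ be the two minimizers. By strong convexity,
$$2\|y-y'\|_2^2\le\big(\Phi_X(y')-\Phi_X(y)\big)+\big(\Phi_{X'}(y)-\Phi_{X'}(y')\big)\le2\kappa.$$
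Apply (T3) with $\ell$ draws and $a=4\ell/\epsilon$. Since $\ln(1/\delta)\le\ell$, the draws cost at most $(\epsilon/2,\delta)$. The Laplace test costs $\epsilon/2$. ∎

**Lemma 5.** *Suppose $\theta\in[0,1]^N$ fits every $S$ with $|S|\ge M-t$. Then, with probability at least $1-2^{1-\ell}$, the output $\hat\theta$ of Algorithm 1 satisfies*
$$\|\hat\theta-\theta\|_2/\sqrt N\le16A\Delta\sqrt{1+N/t}+2^{-\ell}.$$

*Proof.* Here $\operatorname{cost}_X(\theta)=0$, so the test fails with probability at most $e^{-\epsilon t/24}\le2^{-\ell}$. Each $R_{k+1}$ equals $3\sqrt\ell$ standard deviations of the corresponding draw. Thus $y_k$ lies in the next cube for every $k$, except with probability $2N\ell e^{-9\ell/2}\le2^{-\ell}$. Assume neither failure occurs.

By Lemma 3 and $\kappa_k\ge8R_k^2/\Lambda$,
$$\|y_k-\Pi_k\theta\|_2^2\le\Phi_X(y_k)\le\Phi_X(\Pi_k\theta)\le4N\Delta^2.$$
Let $e_k$ be the distance from $\theta$ to the $k$-th cube. Then $e_0=0$ and
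$$e_{k+1}\le\|\theta-y_k\|_2\le e_k+2\Delta\sqrt N.$$
Hence $\|m_\ell-\theta\|_2/\sqrt N\le2\ell\Delta+R_\ell$. Finally, $R_{k+1}\le7A\Delta\sqrt{N/t}+R_k/2$, so $R_\ell\le14A\Delta\sqrt{N/t}+2^{-\ell}$. The claim follows since $\ell\le A$. ∎

For a density $q$, define the one-sided information
$$I(q,\Delta)=\int\psi_0^2\,q,\qquad\psi_0(x)=\Big(1-\frac{q(x+\Delta)}{q(x)}\Big)_+,$$
with $\psi_0=0$ where $q=0$. For $a>b\ge0$ we have $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$. Therefore
$$h_s^2(\Delta)\le\tfrac12\big(I(p_s,\Delta)+I(p_s(-\,\cdot),\Delta)\big).\tag{5}$$

**Lemma 6.** *Suppose $q$ satisfies Assumption 1 and $I(q,\Delta)\ge\mu\ge1/M$. Then there is a kernel $\psi$ with $\int\psi^2q\ge\mu/250$ and*
$$q(x+u)\le(1-\psi(x))\,q(x)\quad\text{whenever }\psi(x)>0\text{ and }u\ge2\Delta.\tag{6}$$
*If $q$ is log-concave, the smaller value of $D$ suffices.*

*Proof.* Let $\beta=\sqrt\mu/9$ and $a=\mu/(8\Delta)$. Consider the levels $a(1+\beta)^k$, from $k=0$ up to the first level that is at least $4/\Delta$. There are $O(\beta^{-1}\log(2/\mu))=O(\ell\sqrt M)$ levels.

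Let $q^-(x)$ be the largest level at most $q(x)$, and $q^+(x)$ the smallest level at least $q(x)$. The latter exists for $x\ge\Delta$, because there $q(x)\le1/\Delta$. On $E=\{x>-\Delta:q(x)\ge4a\}$, put
$$\psi_1(x)=\big(1-q^+(x+2\Delta)/q^-(x)\big)_+,$$
and put $\psi_1=0$ elsewhere. This function has $O(\ell\sqrt M)$ pieces, and it satisfies (6) by (U2).

We claim that $\psi_0\le2\psi_1+3\beta$ on $E$. If $q(x)$ reaches the top level, or if $q(x+2\Delta)\le a$, then $\psi_1(x)\ge1/2$. Otherwise each rounding loses a factor of at most $1+\beta$. In that case, wherever $\psi_0>0$, (U2) gives $1-\psi_1\le(1+\beta)^2(1-\psi_0)$, so $\psi_1\ge\psi_0-3\beta$. This proves the claim.

Outside $E$, we have $\psi_0=0$ for $x\le-\Delta$. For the remaining part, let $\bar q=\min\{q,4a\}$. Its superlevel sets are intervals, so
$$\int_{\{q<4a\}}\psi_0^2q\le\int\big(\bar q(x)-\bar q(x+\Delta)\big)_+dx\le4a\Delta=\mu/2.$$
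Thus $\mu/2\le8\int\psi_1^2q+18\beta^2$, which gives $\int\psi_1^2q\ge\mu/32$.

If $q$ is log-concave, use $\psi_1=\psi_0$ instead. It satisfies (6) by (U2), has the same lower bound on the integral, and is nondecreasing on the interval $\{q>0\}$.

In both cases, set the values of $\psi_1$ below $\beta$ to zero and round the others down to powers of 2. The nonzero values are at least $\beta/2\ge2^{-2\ell}$, and in the log-concave case there are now $O(\ell)$ pieces. The integral is at least $(\mu/32-\mu/81)/4>\mu/250$. Finally, shrink each piece to a bounded interval with rational endpoints, losing arbitrarily little. Decreasing the function preserves (6). ∎

**Lemma 7.** *Suppose $I(p_s,\Delta)\ge\mu\ge1/M$ for all $s\in G$, and $|G|\mu\ge C\ell$. Then some committee on $G$ satisfies $0\le U(X_i)-\theta_i\le2\Delta$ with probability at least $0.999$.*

*Proof.* Since $U$ commutes with shifts, assume $\theta_i=0$. Take the kernels from Lemma 6, and put
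$$V=\sum_{s\in G}\int\psi_s^2p_s\ge|G|\mu/250,\qquad W(b)=\sum_{s\in G}\psi_s(x_s-b)^2.$$
All suprema below are over $b\in\{0\}\cup[2\Delta,\infty)$. By (6), $\mathbb EW(b)\le V$ on this set, and $\mathbb E\Psi(b)\le\mathbb E\Psi(0)-V$ for $b\ge2\Delta$.

The vector $(\psi_s(x_s-b))_s$ takes at most $2MD+1$ values as $b$ varies. By (T1) and $\psi_s^4\le\psi_s^2$, both $\mathbb E\sup|\Psi-\mathbb E\Psi|$ and $\mathbb E\sup|W-\mathbb EW|$ are $O(\sqrt{\ell\,\mathbb E\sup W})$. The second bound gives $\mathbb E\sup W\le2V+O(\ell)$. If $C$ is large, the first is then at most $V/4000$. So $\sup|\Psi-\mathbb E\Psi|\le V/4$ with probability at least $0.999$.

Choose an integer $\tau$ with $\mathbb E\Psi(0)-3V/4<\tau\le\mathbb E\Psi(0)-V/4$. It lies in $[M]$ because $V\le\mathbb E\Psi(0)\le M$. On the event above, $\Psi(0)\ge\tau$ and $\Psi(b)<\tau$ for all $b\ge2\Delta$. ∎

**Lemma 8.** *Fix a set $O$ of objects and a family of user sets. For each $S$ in the family, fix $B$ single-object estimators that use disjoint subsets of $S$. Suppose each is within $\Delta$ of the truth with probability at least $7/8$. Then, with probability at least $1-2^{-3\ell}$, the following holds for every $S$ in the family: the median errs by more than $\Delta$ on at most $(M-|S|)/(2\Lambda)$ objects of $O$.*

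*Proof.* For fixed $S$, the median errs on each object independently, with probability at most $e^{-B/4}$ by Hoeffding's inequality. If $|S|=M-j$, a violation needs at least $k=\lfloor j/(2\Lambda)\rfloor+1$ errors. There are at most $M^j\le M^{2\Lambda k}$ such sets. The probability of a violation for this $j$ is therefore at most
$$\big(M^{2\Lambda}Ne^{-B/4}\big)^k\le2^{-4\ell}.$$
Sum over $0\le j\le M$. ∎

**Proof of Theorem 2.** Let $L=C_1B\ell=O(\ell^5/\epsilon^2)$, with $C_1$ large. If $r_p(L)=1$, a constant output suffices. Otherwise let $n$ attain the minimum in $r_p(L)$. Put $\Delta_0=\Delta_n(L)$ and $\mu=L/n\ge1/M$. Since $h_s^2\le1$, we have $n\ge L$.

There are $n$ users with $h_s^2(\Delta_0)\ge\mu$. By (5), after reflecting claims and truths through $1/2$ if necessary, at least $n/2$ of them have $I(p_s,\Delta_0)\ge\mu$.

Set $t=\lfloor n/4\rfloor$, so that $t_0\le t<M$. Every $S$ with $|S|\ge M-t$ contains at least $n/4$ of these users. Divide them into $B$ groups of size at least $n/(8B)$. Each group $G$ has $|G|\mu\ge C_1\ell/8$, so Lemma 7 supplies a committee. Let $F(X_S)$ be the objectwise median of these committees' values of $U$. For smaller $S$, let $F(X_S)=\bot$.

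Run Algorithm 1 with $\Delta=2\Delta_0$. It is private by Lemma 4. By Lemma 8, the hypothesis of Lemma 5 holds except with probability $2^{-3\ell}$. The loss never exceeds 1 and $t\ge n/8$, so Lemma 5 gives (2). ∎

## C Proof of Theorem 3

We show that Algorithm 2, as written, is $(2\epsilon,\delta)$-DP and satisfies (2). Substituting $\epsilon/2$ and $\ell+1$ then changes only constants. In both cases of the theorem, we may assume $N\ge CMD\ell$.

A committee's report satisfies $f(x+u)=f(x)+u$ and $f(-x)=-f(x)$. So its errors are i.i.d. across objects and, for a symmetric crowd, symmetrically distributed.

**Lemma 9.** *Fix a half of the objects and a scale $\Delta$. With probability at least $1-2^{-3\ell}$, every pair of disjoint committees has an agreement frequency on that half within $0.01$ of its agreement probability.*

*Proof.* We count agreement patterns on at most $2N$ objects. The members, kernel heights and thresholds of a pair can be chosen in at most $3^M(2\ell+2)^{MD}M^2$ ways. Fix them. At most $k=2MD$ interval endpoints remain as parameters.

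On one object, $U(x)$ is either $\bot$ or one of the numbers $x_s-a$, where $a$ is an endpoint of $\psi_s$. The order of these numbers, including ties, determines which. The same holds for $U(-x)$. Agreement is therefore determined by the signs of at most $2k^2+2k^4\le4k^4$ affine functions of the endpoints.

Any $H$ affine functions on $\mathbb R^k$ have at most $\sum_{j\le k}2^j\binom Hj\le(2H+1)^k$ sign patterns. Here $H\le8Nk^4$, so the total number of agreement patterns is $e^{O(MD\ell)}$. Each half has at least $N/3$ objects, and (T2) completes the proof. ∎

**Lemma 10.** *With probability $1-O(2^{-\ell})$, the conclusion of Lemma 9 holds for both halves and all scales of Algorithm 2, and at every scale $\theta$ fits every $S$ with $F^\Delta(X_S)\ne\bot$.*

*Proof.* Fix $\Delta$, and condition on claims for $O_1$ that satisfy the conclusion of Lemma 9. The panels selected on $O_1$ are now fixed. Each of their pairs agrees on a fresh object with probability at least $0.96$.

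Let $e,e'$ be the errors of such a pair. They are independent and symmetric, so $(e,e')$ and $(e,-e')$ have the same law. The events $|e-e'|\le\Delta$ and $|e+e'|\le\Delta$ thus each have probability at least $0.96$. Together they imply $|e|\le\Delta$, which therefore has probability at least $0.92>7/8$.

The claims on $O_2$ are independent of the conditioning. By Lemma 8, except with probability $2^{-3\ell}$, every $S$ containing a panel certified on $O_1$ has at most $(M-|S|)/(2\Lambda)$ errors on $O_2$. Exchange the halves, add the two counts, and take a union bound over the $4\ell+1$ scales. ∎

**Proof of Theorem 3.**

*Privacy.* If $F^\Delta(X_S)=\bot$, the same holds for every subset of $S$. Removing the changed user from such a set shows that $g_\Delta$ changes by at most 1 between neighbors. Step 1 is therefore $\epsilon$-DP. For each outcome of that step, the remainder is $(\epsilon,\delta)$-DP by Lemma 4. The total is $(2\epsilon,\delta)$.

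*Every selectable scale is accurate.* Assume the event of Lemma 10, and assume that all Laplace variables in Step 1 have magnitude below $t_0$. These events fail with probability $O(2^{-\ell})$. We then have
$$g_\Delta-2t_0-1\le t_\Delta<g_\Delta\le M.$$
Hence $F^\Delta(X_S)\ne\bot$ whenever $|S|\ge M-t_\Delta$, and $\theta$ fits all these sets. Lemma 5 applies to whichever scale is selected.

*A good scale is selectable.* Take $L$ as in the proof of Theorem 2. We may assume $r_p(L)\le1/2$, since otherwise (2) is trivial. Define $n$, $\Delta_0$ and $\mu$ as in that proof, and let $\Delta$ be the smallest scale that is at least $2\Delta_0$. By symmetry and (5), there are $n$ users with $I(p_s,\Delta_0)\ge\mu$.

Any $S$ with $|S|\ge M-n/2$ contains at least $n/2$ of them. Divide these into $2B$ groups of size at least $n/(8B)$, and apply Lemma 7 to both $x$ and $-x$. Each resulting committee reports a value within $\Delta_0$ of the truth with probability at least $0.998$. Each pair thus agrees at scale $\Delta$ with probability at least $0.996$. By Lemma 9, the panel is certified on both halves.

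Consequently $g_\Delta>n/2$, and $t_\Delta\ge n/4\ge t_0$ because $n\ge L$. The objective in Step 2 at the selected scale is therefore at most
$$\Delta\sqrt{1+4N/n}\le8\,r_p(L)+2^{1-4\ell}\sqrt{2N}.$$
Multiplied by $16A$, the last term is $O(2^{-\ell})$. Since the loss never exceeds 1, Lemma 5 now gives (2). ∎
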